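# A Short Proof of Strong Convergence of an Inertial Mann-Type Method for Pseudomonotone Lipschitz-Type Equilibrium Problems in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short, self-contained proof of the theorem of Khanpanuk, Pakkaranang, Wairojjana and Pholasa that an inertial Mann-type subgradient extragradient method converges strongly to the least-norm solution of a solvable equilibrium problem. The bifunction is pseudomonotone, of Lipschitz type, weakly upper semicontinuous in its first variable, and convex and subdifferentiable in its second. The proof uses one recursion and one weak-compactness argument, with no preliminary bound on the iterates and no division into cases. As in the original proof, the Lipschitz-type inequality must allow its two outer points to be infeasible, and the half-spaces must contain the feasible set. Examples show that neither requirement can be dropped. The relaxation parameters may tend to zero, provided that the anchoring parameters are of smaller order.

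**Keywords:** equilibrium problem; pseudomonotone bifunction; subgradient extragradient method; strong convergence; least-norm solution

**MSC:** 47H05; 47J25; 65K15

## 1. Introduction

Throughout, $\mathcal H$ is a real Hilbert space, $\mathcal C\subset\mathcal H$ is nonempty, closed and convex, and $f:\mathcal H\times\mathcal H\to\mathbb R$ vanishes on the diagonal of $\mathcal C\times\mathcal C$. We write $Ep(f,\mathcal C)$ for the solution set of the equilibrium problem [1,2]:

$$\text{find } p\in\mathcal C \text{ with } f(p,x)\ge 0 \text{ for every } x\in\mathcal C. \tag{EP}$$

Tran et al. [3] adapted the extragradient method of Korpelevich [4] to (EP):

$$y_n=\arg\min_{y\in\mathcal C}\Big\{\chi f(u_n,y)+\tfrac12\|u_n-y\|^2\Big\},\qquad u_{n+1}=\arg\min_{y\in\mathcal C}\Big\{\chi f(y_n,y)+\tfrac12\|u_n-y\|^2\Big\}. \tag{1}$$

Following Censor et al. [5], Hieu [6] performed the second minimization over a half-space. Hieu et al. [7] gave a step-size rule that does not involve the Lipschitz-type constants. Khanpanuk et al. [8] combined these devices with inertia and a Mann-type step anchored at the origin. Their main result, [8, Theorem 1], is that the iterates converge strongly to the solution of least norm.

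The proof in [8] first bounds the iterates. It then derives two recursions, one for the residual and one for Xu's lemma [9]. Finally, it treats two cases, using Maingé's lemma [10] and the variational characterization of the projection onto the convex solution set. Tan et al. [11,12] follow the same plan for closely related methods. A lemma of Saejung and Yotkaew [13] shortens such proofs by moving the two cases into a statement about real sequences, but the bound and the estimates for the iterates remain. One can also avoid the cases by placing the residual, divided by the anchoring parameter, in the error term of Xu's lemma. Yao et al. [14], for example, do this for split feasibility problems after bounding the iterates.

In this paper, we combine that last device with a second one, familiar from Halpern's iteration in geodesic spaces [15]: we keep the negative term in the identity for the squared norm of a convex combination. Such terms are written down and then discarded in [11, (3.15)]. The error term then contains the quantity

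$$E_n=\text{a squared norm}+\text{a large multiple of the residual}.$$

Both summands are eventually nonnegative. Hence, along any subsequence where $E_n$ is bounded, the iterates are bounded and the residual tends to zero. This one observation removes the boundedness lemma, the second recursion, the two cases, the convexity of the solution set and the projection inequality. The two devices and the one-step estimate (Lemma 2) are known. The contribution is the shorter proof obtained by combining them.

Three points are used in the proof in [8] but are not explicit in its statement.

1. The Lipschitz-type inequality is stated on $\mathcal C$, but [8, (3)] applies it with outer points that may lie outside $\mathcal C$.
2. The subgradient must be chosen so that the half-space contains $\mathcal C$. This is used in [8, (12)].
3. The lower bound $a$ on the relaxation parameters must be positive. This is used in [8, (38)].

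We adopt the first two and replace the third by a weaker condition. Section 6 shows that the theorem is false if any one of the three is simply omitted. As in [8], a solution is assumed to exist and the step-size parameter $\mu$ lies in $(0,1)$.

## 2. Preliminaries

We use the following conditions.

- **(c1)** For $x,y\in\mathcal C$, if $f(x,y)\ge0$, then $f(y,x)\le0$.
- **(c2)** There are $c_1,c_2>0$ such that, for all $y\in\mathcal C$ and $t,z\in\mathcal H$,
$$f(t,z)\le f(t,y)+f(y,z)+c_1\|t-y\|^2+c_2\|z-y\|^2.$$
- **(c3)** If $x,y_n\in\mathcal C$ and $y_n\rightharpoonup q$, then $\limsup_n f(y_n,x)\le f(q,x)$.
- **(c4)** For every $t\in\mathcal H$, the function $f(t,\cdot)$ is convex, and its subdifferential $\partial_2f(t,y)$ is nonempty at every $y\in\mathcal H$.

One textbook fact [16] is needed, and only to see that the algorithm is well defined. Let $g:\mathcal H\to\mathbb R$ be convex and everywhere subdifferentiable, let $K$ be nonempty, closed and convex, and let $t\in\mathcal H$. Then $g+\frac12\|t-\cdot\|^2$ has a unique minimizer $v$ over $K$, and some $w\in\partial g(v)$ satisfies $\langle t-w-v,x-v\rangle\le0$ for all $x\in K$.

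The convergence proof uses the following standard inequality.

**Lemma 1.** *Let $g:\mathcal H\to\mathbb R$ be convex, and let $v$ minimize $g+\frac12\|t-\cdot\|^2$ over a convex set $K$. Then $\langle t-v,x-v\rangle\le g(x)-g(v)$ for all $x\in K$.*

**Proof.** Comparing $v$ with $v+s(x-v)$, where $0<s<1$, gives
$$0\le s\,[g(x)-g(v)]-s\langle t-v,x-v\rangle+\tfrac{s^2}{2}\|x-v\|^2.$$
Divide by $s$ and let $s\to0$. $\square$

## 3. Main Results

We recall the method of [8], writing $\alpha_n$ for the anchoring parameter denoted there by $\varrho_n$.

---

**Algorithm 1**

**STEP 0:** Take $u_{-1},u_0\in\mathcal C$, $\phi,\chi_0>0$, $\mu\in(0,1)$, and sequences $\alpha_n,\rho_n>0$ and $\varsigma_n\ge0$ with
$$\alpha_n+\rho_n\le1,\qquad \sum_n\alpha_n=\infty,\qquad \frac{\alpha_n}{\rho_n}\to0,\qquad \frac{\varsigma_n}{\alpha_n}\to0. \tag{2}$$

**STEP 1:** Pick $\phi_n\in[0,\phi/2]$ with $\phi_n\|u_n-u_{n-1}\|\le\varsigma_n$, and set $t_n=u_n+\phi_n(u_n-u_{n-1})$.

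**STEP 2:** Set $y_n=\arg\min_{y\in\mathcal C}\{\chi_nf(t_n,y)+\frac12\|t_n-y\|^2\}$.

**STEP 3:** Pick $\omega_n\in\partial_2f(t_n,y_n)$ such that
$$\mathcal H_n=\{z\in\mathcal H:\langle t_n-\chi_n\omega_n-y_n,z-y_n\rangle\le0\}$$
contains $\mathcal C$, and set $z_n=\arg\min_{z\in\mathcal H_n}\{\chi_nf(y_n,z)+\frac12\|t_n-z\|^2\}$.

**STEP 4:** Set $u_{n+1}=(1-\rho_n-\alpha_n)u_n+\rho_nz_n$.

**STEP 5:** With $r_n=\|t_n-y_n\|^2+\|z_n-y_n\|^2$ and $D_n=f(t_n,z_n)-f(t_n,y_n)-f(y_n,z_n)$, set
$$\chi_{n+1}=\begin{cases}\min\{\chi_n,\ \mu r_n/(2D_n)\}&\text{if } D_n>0,\\ \chi_n&\text{otherwise,}\end{cases} \tag{3}$$
and repeat from STEP 1 with $n+1$ in place of $n$.

---

A suitable $\omega_n$ exists by the fact quoted in Section 2. Conditions (2) imply $\alpha_n\to0$. They cover the parameters of [8], where $\alpha_n\to0$ and $0<a<\rho_n<b\le1-\alpha_n$.

The algorithm in [8] stops if $t_n=y_n$, in which case $y_n$ solves (EP) by Lemma 1. We omit this test, so every infinite run of that algorithm is a run of Algorithm 1.

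**Lemma 2.** *Under* (c2) *and* (c4)*, the sequence $\{\chi_n\}$ has a positive limit, so that $\theta_n:=1-\mu\chi_n/\chi_{n+1}\to1-\mu>0$. Moreover,*
$$\|z_n-x\|^2+\theta_nr_n\le\|t_n-x\|^2+2\chi_nf(y_n,x)\qquad\text{for all }x\in\mathcal C. \tag{4}$$

**Proof.** By (c2), $D_n\le cr_n$, where $c=\max\{c_1,c_2\}$. Thus (3) shows that $\{\chi_n\}$ is nonincreasing and bounded below by $\min\{\chi_0,\mu/(2c)\}$.

Since $x\in\mathcal C\subset\mathcal H_n$, Lemma 1 gives
$$\langle t_n-z_n,x-z_n\rangle\le\chi_n[f(y_n,x)-f(y_n,z_n)].$$
Since $z_n\in\mathcal H_n$ and $\omega_n\in\partial_2f(t_n,y_n)$,
$$\langle t_n-y_n,z_n-y_n\rangle\le\chi_n\langle\omega_n,z_n-y_n\rangle\le\chi_n[f(t_n,z_n)-f(t_n,y_n)].$$
Adding these inequalities and using $2\langle v,w\rangle=\|v\|^2+\|w\|^2-\|v-w\|^2$, we get
$$\|z_n-x\|^2-\|t_n-x\|^2+r_n\le2\chi_nf(y_n,x)+2\chi_nD_n.$$
Finally, (3) gives $2\chi_{n+1}D_n\le\mu r_n$, that is, $2\chi_nD_n\le(1-\theta_n)r_n$. $\square$

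**Theorem 1.** *Assume* (c1)–(c4) *and $Ep(f,\mathcal C)\neq\emptyset$. Then $Ep(f,\mathcal C)$ has a unique element of least norm, $P_{Ep(f,\mathcal C)}(0)$, and every sequence $\{u_n\}$ produced by Algorithm 1 converges strongly to it.*

**Proof.** A norm-minimizing sequence of solutions has a weak cluster point. This point is a solution by (c3), and it has least norm because the norm is weakly lower semicontinuous. Let $p$ be any solution of least norm, and put $s_n=\|u_n-p\|^2$. We show that $s_n\to0$, which also proves that $p$ is unique.

*The recursion.* By (c1), $f(y_n,p)\le0$. Hence (4) and $\|t_n-u_n\|\le\varsigma_n$ give
$$\|z_n-p\|^2+\theta_nr_n\le(\sqrt{s_n}+\varsigma_n)^2\le s_n+\frac{\alpha_n}{2}s_n+\frac{3\varsigma_n^2}{\alpha_n}, \tag{5}$$
where we used $2\varsigma_n\sqrt{s_n}\le\alpha_ns_n/2+2\varsigma_n^2/\alpha_n$.

Write $u_{n+1}=(1-\alpha_n)v_n$. By STEP 4, $v_n$ is a convex combination of $u_n$ and $z_n$. Expanding the square and then using the convexity of $\|\cdot\|^2$, we obtain
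$$\begin{aligned}s_{n+1}&=(1-\alpha_n)\|v_n-p\|^2+\alpha_n\|p\|^2-\alpha_n(1-\alpha_n)\|v_n\|^2\\&\le(1-\rho_n-\alpha_n)s_n+\rho_n\|z_n-p\|^2+\alpha_n\|p\|^2-\alpha_n(1-\alpha_n)\|v_n\|^2.\end{aligned}$$
Inserting (5) and using $\rho_n\le1$ yields
$$s_{n+1}\le\Big(1-\frac{\alpha_n}{2}\Big)s_n+\alpha_n\Big[\|p\|^2-E_n+\frac{3\varsigma_n^2}{\alpha_n^2}\Big],\qquad E_n:=(1-\alpha_n)\|v_n\|^2+\frac{\rho_n}{\alpha_n}\theta_nr_n. \tag{6}$$

*The compactness argument.* We claim that
$$\ell:=\liminf_{n\to\infty}E_n\ge\|p\|^2. \tag{7}$$
We may assume that $\ell<\infty$. In this paragraph, limits are taken along a subsequence on which $E_n\to\ell$. Both terms of $E_n$ are eventually nonnegative, $\alpha_n\to0$, and $\rho_n\theta_n/\alpha_n\to\infty$. Therefore $v_n$ is bounded and $r_n\to0$. Since also $\varsigma_n\to0$, the mutual distances between $u_n,t_n,y_n,z_n$ and $v_n$ tend to zero. Along a further subsequence, all five therefore converge weakly to one point $q$, and $q\in\mathcal C$ because $y_n\in\mathcal C$. For every $x\in\mathcal C$, (4) gives
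$$2\chi_nf(y_n,x)\ge\|z_n-x\|^2-\|t_n-x\|^2+\theta_nr_n\longrightarrow0.$$
As $\lim\chi_n>0$, (c3) yields $f(q,x)\ge0$. Thus $q$ is a solution, and $\|p\|^2\le\|q\|^2\le\liminf\|v_n\|^2\le\ell$. This proves (7).

*Conclusion.* Let $\varepsilon>0$. By (7) and (2), there is $N$ such that the bracket in (6) is at most $\varepsilon/2$ for all $n\ge N$. For these $n$,
$$s_{n+1}-\varepsilon\le\Big(1-\frac{\alpha_n}{2}\Big)(s_n-\varepsilon)\le\dots\le(s_N-\varepsilon)\prod_{k=N}^{n}\Big(1-\frac{\alpha_k}{2}\Big).$$
The product tends to zero because $\sum_k\alpha_k=\infty$. Hence $\limsup s_n\le\varepsilon$, and so $s_n\to0$. $\square$

**Remark 1.** The last paragraph is the usual proof of Xu's lemma [9]. Condition (c2) served only to ensure that $\inf_n\chi_n>0$. If it is assumed only on $\mathcal C$, or not at all, the conclusion still holds for every run with $\inf_n\chi_n>0$. Conditions (2) also allow $\rho_n\to0$, for example $\alpha_n=1/(n+4)$ and $\rho_n=\sqrt{\alpha_n}$.

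## 4. Applications to Fixed-Point Problems

Let $\mathcal L:\mathcal H\to\mathcal H$ be Lipschitz continuous, and let $f(u,y)=\langle\mathcal Lu,y-u\rangle$. Then (c4) holds, and so does (c2), since
$$f(t,z)-f(t,y)-f(y,z)=\langle\mathcal Lt-\mathcal Ly,z-y\rangle.$$
In this case, STEPS 2 and 3 reduce to metric projections:
$$y_n=P_{\mathcal C}(t_n-\chi_n\mathcal Lt_n),\qquad\omega_n=\mathcal Lt_n,\qquad z_n=P_{\mathcal H_n}(t_n-\chi_n\mathcal Ly_n). \tag{8}$$

**Corollary 1.** *Let $\mathcal S:\mathcal H\to\mathcal H$ be Lipschitz continuous with $\mathcal S(\mathcal C)\subset\mathcal C$, and put $\mathcal L=I-\mathcal S$. Suppose that $\mathcal S$ has a fixed point in $\mathcal C$, is weakly sequentially continuous on $\mathcal C$, and satisfies, for some $\kappa\in[0,1)$,*
$$\|\mathcal Sx-\mathcal Sy\|^2\le\|x-y\|^2+\kappa\|\mathcal Lx-\mathcal Ly\|^2\qquad(x,y\in\mathcal C).$$
*Then Algorithm 1, in the form* (8)*, converges strongly to the least-norm fixed point of $\mathcal S$ in $\mathcal C$.*

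**Proof.** Expanding the hypothesis gives $2\langle\mathcal Lx-\mathcal Ly,x-y\rangle\ge(1-\kappa)\|\mathcal Lx-\mathcal Ly\|^2$. So $\mathcal L$ is monotone on $\mathcal C$, and (c1) holds. If $y_n\rightharpoonup q$ in $\mathcal C$, monotonicity gives
$$f(y_n,x)\le\langle\mathcal Ly_n,x-q\rangle+\langle\mathcal Lq,q-y_n\rangle\to f(q,x),$$
so (c3) holds. Since $f(u,\mathcal Su)=-\|u-\mathcal Su\|^2$, the solutions of (EP) are exactly the fixed points in $\mathcal C$. Theorem 1 now applies. $\square$

## 5. Applications to Variational-Inequality Problems

Let $VI(\mathcal L,\mathcal C)$ be the set of $p\in\mathcal C$ with $\langle\mathcal Lp,x-p\rangle\ge0$ for all $x\in\mathcal C$.

**Corollary 2.** *Let $\mathcal L:\mathcal H\to\mathcal H$ be Lipschitz continuous with $VI(\mathcal L,\mathcal C)\ne\emptyset$, and suppose that $f(u,y)=\langle\mathcal Lu,y-u\rangle$ satisfies* (c1) *and* (c3)*. Then Algorithm 1, in the form* (8)*, converges strongly to the least-norm element of $VI(\mathcal L,\mathcal C)$.*

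**Proof.** Conditions (c2) and (c4) were checked in Section 4, and $Ep(f,\mathcal C)=VI(\mathcal L,\mathcal C)$. $\square$

## 6. Illustrations

These examples concern the three points listed in the Introduction and play no part in the proof of Theorem 1. In each of them we take $\phi_n=0$, so that $t_n=u_n$. The stopping test $t_n=y_n$ is never met.

**Example 1** (it is not enough to assume (c2) on $\mathcal C$). Let $\mathcal H=\mathbb R^2$, $\mathcal C=[0,1]\times\{1\}$ and $f(u,y)=\langle\mathcal Lu,y-u\rangle$, where $\mathcal L=(-1,0)$ on $\mathcal C$ and $\mathcal L=0$ elsewhere. Then (c1), (c3) and (c4) hold, and (c2) holds for $t,y,z\in\mathcal C$. The only solution is $(1,1)$.

Take $\alpha_n=1/(n+3)$, $\rho_n=1/2$, $\mu=1/10$, $\chi_0=1/4$ and $u_0=(0,1)$. The first step gives $u_1=(1/8,2/3)$ and $\chi_1=1/4$. We show by induction that, for $n\ge1$,
$$u_n=(x_n,1-\delta_n),\qquad0\le x_n\le\tfrac12,\qquad0<\delta_n\le2\alpha_n,\qquad0<\chi_n\le\alpha_n.$$
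If this holds for $n$, then $y_n=(x_n,1)$, $\mathcal H_n=\mathbb R\times[1,\infty)$, $z_n=(x_n+\chi_n,1)$ and $D_n=\chi_n$. Hence
$$\begin{aligned}x_{n+1}&=(1-\alpha_n)x_n+\chi_n/2\le\tfrac12,\\ \delta_{n+1}&=\alpha_n+(\tfrac12-\alpha_n)\delta_n\le2\alpha_n(1-\alpha_n)\le2\alpha_{n+1},\\ \chi_{n+1}^2&\le\chi_n\chi_{n+1}\le(\delta_n^2+\chi_n^2)/20\le\alpha_n^2/4\le\alpha_{n+1}^2.\end{aligned}$$
The lower bounds are clear. Thus $u_n\not\to(1,1)$.

**Example 2** (the subgradient cannot be arbitrary). Let $\mathcal C=\mathcal H=\mathbb R^2$, let $J$ be the rotation by a right angle, and put
$$g(y)=8\max\{\|y\|-1,0\},\qquad f(u,y)=\langle Ju,y\rangle+g(y)-g(u).$$
Conditions (c1)–(c4) hold with $c_1=c_2=1/2$, and $0$ is a solution. Take $\mu=\chi_0=3/4$, so that $\chi_n=3/4$ for all $n$. Let $\alpha_n=1/(n+10)$, $\rho_n=4/5$ and $\|u_0\|=1$.

Suppose that $4/5\le\|u_n\|\le2$. Then $w_n=u_n-\frac34Ju_n$ has norm $\frac54\|u_n\|\in[1,\frac52]$, and so $y_n=w_n/\|w_n\|$. The choice $\omega_n=Ju_n+8y_n\in\partial_2f(u_n,y_n)$ gives $\mathcal H_n=\{z:\langle y_n,z\rangle\ge1\}$, which does not contain $\mathcal C$. Since $\langle u_n,y_n\rangle>0$, we get
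$$\|u_{n+1}\|\ge\langle u_{n+1},y_n\rangle\ge\tfrac45.$$
The point $z_n$ minimizes $\frac34g(z)+\frac12\|z+\frac34Jy_n-u_n\|^2$ over $\mathcal H_n$. Comparison with $z=y_n$ gives $\frac34g(z_n)\le\frac12(\frac54+2)^2<6$. Hence $\|z_n\|<2$ and $\|u_{n+1}\|\le2$. By induction, $\|u_n\|\ge4/5$ for all $n$, so $u_n\not\to0$.

**Example 3** (boundedness of $\alpha_n/\rho_n$ is not enough). Let $\mathcal H=\mathbb R$, $\mathcal C=[1,2]$ and $f(u,y)=y-u$. Conditions (c1)–(c4) hold, and the only solution is $1$. Take $\chi_0=1$, $u_0=3/2$ and $\rho_n=\alpha_n=1/(n+3)$. By induction, $\chi_n=y_n=z_n=1$ and
$$u_n=\frac12+\frac{2}{(n+1)(n+2)}\longrightarrow\frac12.$$

## 7. Conclusions

For a solvable problem satisfying (c1)–(c4), the strong convergence of Algorithm 1 follows from the one-step estimate (4), the recursion (6) and the lower bound (7). The iterates need to be bounded only along one subsequence, and the quantity $E_n$ supplies that bound. The same argument replaces the positive lower bound on $\rho_n$ by the condition $\alpha_n/\rho_n\to0$.
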